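# The Message Complexity of Push-only Peer-to-peer Rating Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a push-only peer-to-peer recommender, each user predicts from a local model that changes only when she rates an item or receives a message. We determine how many messages such a system needs under squared loss. Take $N$ users, $M$ items and an arbitrary sequence of at most $T\le NM$ ratings, fixed in advance. Expected regret $\varepsilon T$ against the best factor model costs $\Theta(NM\log^3(1/\varepsilon))$ expected messages in the worst case, with constants independent of the rank.

For models of rank $d$, this holds from $\varepsilon=1/8$ down to regret of order $d(N+M)\log T$. For latent vectors of squared length at most $\gamma$, it holds down to regret of order $\gamma^2\sqrt{(N+M)T}$, and the protocol runs in polynomial time. Each message of the protocol carries one index and one number, while the lower bound allows messages of any length. The protocol passes all ratings through one peer and gives no privacy guarantee.

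**Categories and Subject Descriptors**

H.3.3 [**Information Storage and Retrieval**]: Information filtering; I.2.6 [**Artificial Intelligence**]: Learning

**Keywords**

Collaborative filtering, Online learning, Peer-to-peer networks, Communication complexity

## 1. INTRODUCTION

A recommender that runs on the devices of its users must keep many local models up to date. Bán, Kocsis and Pálovics [4] proposed such a system for online matrix factorization. The active user predicts from her own copy of the model, learns from her rating, and pushes an item vector to some peers. They proved a convergence result for stationary data, measured the error against the number of messages on non-stationary data, and suggested that better choices of recipients could save communication.

In this paper we ask for the best trade-off that any push-only protocol can achieve, with no stationarity assumption. Accuracy is measured by regret, the total squared error in excess of that of the best factor model in hindsight.

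The difficulty is that one rating can affect every prediction of every user. A known remedy is to use a learner that seldom changes its model and to broadcast each change. The published bounds for this approach grow polynomially in $1/\varepsilon$ and with the size of the model, and each message is a whole model.

We count changes of individual predictions instead. Our first result is that their number need not depend on the complexity of the model. For any finite class $\mathcal F$ of bounded predictors on a finite domain, a learner can attain expected regret $O(\log|\mathcal F|)$ while revising its prediction at an average point only $O(\log^3T)$ times in expectation. The method also applies to convex relaxations, which gives a polynomial-time algorithm for factor models of bounded norm.

Sending each revised prediction to the one user it concerns takes $O(NM\log^3(1/\varepsilon))$ messages when $T\le NM$. Our second result is that this is optimal, including the exponent three, even if the model consists of item biases alone. Thus, in the ranges of $\varepsilon$ given in the abstract, the necessary and sufficient number of messages per rating is

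$$\Theta\!\left(\frac{NM}{T}\,\log^3\frac1\varepsilon\right).$$

The results concern communication only. The lower bound covers the rating prediction protocol of [4]. Our matching protocol differs from theirs in that ratings leave the device.

Section 2 reviews earlier work. Section 3 proves the stability theorem in a general framework, and Section 4 applies it to factor models. Section 5 defines the communication model and states the trade-off. Section 6 proves the lower bound, and Section 7 concludes.

## 2. RELATED RESEARCH

The analysis in [4] builds on distributed stochastic approximation [5] and gives no rate in terms of communication. Kamp et al. [12] relate the communication of dynamic synchronization to the loss of a serial learner. Cesa-Bianchi et al. [6] study asynchronous agents that share all feedback with their neighbors. The setting closest to ours is the site prediction model of Kanade et al. [13], which has linear losses and also lets a site ask for data before predicting. Their protocol uses sublinear communication, but its regret exceeds the centralized one by a power of the number of sites. We borrow their observation that rounds with communication can earn negative regret, which pays for the other rounds.

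Learners with few switches give push-only protocols directly. With $n$ experts and general bounded losses, regret $\varepsilon T$ above the centralized rate takes about $(\log n)/\varepsilon$ switches [3, 10]. For strongly convex losses, the bounds of [2, 16] give about $1/\sqrt\varepsilon$ switches, times a factor depending on the dimension. These papers count changes of the whole decision. Our bound is per prediction, has no dimension factor, and is polylogarithmic in $1/\varepsilon$. It relies on the squared loss and on the freedom to predict outside the class.

Centralized polynomial-time matrix prediction with regret of order $\sqrt{(N+M)T}$, up to norm and logarithmic factors, is due to Hazan et al. [11]. We use the log-determinant regularizer of Christiano [7].

Several other ingredients have known origins. The randomized telescoping sum comes from unbiased simulation [15]. Our bonus terms are motivated by the view of a regularized learner as a market maker [1], and by the fact that a trader can profit from a price path of large variation [17]. Lemma 1 is in the spirit of the Burkholder method [9]. The hard sequence of Section 6 follows the idea of Panigrahy and Popat [14] that self-similar sequences can have large sums and still be hard to predict. Multi-scale adversaries were also used for bandits with switching costs [8].

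## 3. STABILITY

This section does not use the matrix structure. Let $\mathcal X$ be a finite set of entries and let $\mathcal F\subseteq[-1,1]^{\mathcal X}$. A sequence of at most $T$ pairs $(x_t,r_t)\in\mathcal X\times[-1,1]$ is fixed in advance. Before seeing the $t$-th pair, the learner chooses a table $h_t\in[-1,1]^{\mathcal X}$. Its regret is

$$\sum_t\big(h_t(x_t)-r_t\big)^2-\inf_{f\in\mathcal F}\sum_t\big(f(x_t)-r_t\big)^2 .$$

A *revision* is a pair $(t,x)$ with $h_t(x)\ne h_{t-1}(x)$, where $h_0=0$. Fix $0<\varepsilon\le1/2$ and put $L=\lceil\log_2(1/\varepsilon)\rceil$. Throughout the paper, the constants in $O$, $\Omega$ and $\Theta$ are absolute.

We make two assumptions. The first provides a convex set whose points assign a mean and a variance to every entry. The second says that a centralized learner can do well on this set.

**ASSUMPTION 1.** *There is a compact convex set $\mathcal K$ in a Euclidean space, with affine functions $w_x,s_x$ for $x\in\mathcal X$, such that:*

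- *$w_x(z)^2\le s_x(z)\le1$ for all $z\in\mathcal K$;*
- *for every $f\in\mathcal F$, some $z_f\in\mathcal K$ has $w_x(z_f)=f(x)$ and $s_x(z_f)=f(x)^2$ for all $x$.*

Write $v_x=s_x-w_x^2$. The relaxed loss

$$\ell_{x,r}=s_x-2rw_x+r^2=(w_x-r)^2+v_x$$

is affine on $\mathcal K$ and takes values in $[0,4]$. At $z_f$ it equals the loss of $f$. We abbreviate $\ell_{x_t,r_t}$ to $\ell_t$.

**ASSUMPTION 2.** *There is a continuous convex function $\Psi:\mathcal K\to[0,\varepsilon T]$, differentiable on a set $\mathcal K^\circ\subseteq\mathcal K$, such that:*

- *for every smooth concave $G$ on $\mathcal K$, the maximum of $G-\Psi$ is attained in $\mathcal K^\circ$;*
- *for all $x\in\mathcal X$, $r\in[-1,1]$, $z\in\mathcal K$ and $z'\in\mathcal K^\circ$,*

$$\ell_{x,r}(z')-\ell_{x,r}(z)\le D_\Psi(z,z')+\tfrac12v_x(z')+\varepsilon, \tag{1}$$

*where $D_\Psi(z,z')=\Psi(z)-\Psi(z')-\langle\nabla\Psi(z'),z-z'\rangle$.*

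We measure the movement of a mean relative to its standard deviation. Let $\sigma_x=\sqrt{v_x+\varepsilon}$, and regard $p_x(z)=(w_x(z),\sigma_x(z))$ as a point of the upper half-plane. The hyperbolic metric on this half-plane is given by

$$\cosh\operatorname{dist}\big((w,\sigma),(w',\sigma')\big)=1+\frac{(w-w')^2+(\sigma-\sigma')^2}{2\sigma\sigma'} . \tag{2}$$

For a fixed point $a=(w',\sigma')$, the function

$$A_{x,a}(z)=\sigma_x(z)\cosh\operatorname{dist}(p_x(z),a)=\frac{s_x(z)+\varepsilon-2w'w_x(z)+w'^2+\sigma'^2}{2\sigma'}$$

is affine in $z$. It is at least $\sigma_x(z)$, with equality when $a=p_x(z)$. Hence $\sigma_x$ is concave, and its tangent at $z'$ is $A_{x,p_x(z')}$.

For each entry the learner stores a weight $\lambda_x$ and *anchors* $a_{x,0},\dots,a_{x,L}$ in the half-plane. Anchor $k$ follows $p_x$ with precision $2^{-k}$. We write $w(a)$ for the first coordinate of $a$. The weight and the anchors define a smooth concave *bonus*

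$$B_x(z)=\lambda_x\Big(3\sigma_x(z)+\frac1{L+1}\sum_{k=0}^LA_{x,a_{x,k}}(z)\Big).$$

With the bonuses as they stand at the start of step $t$, let

$$F_t(z)=\sum_xB_x(z)-\Psi(z)-\sum_{t'<t}\ell_{t'}(z).$$

---

**Algorithm 1** Online prediction with few revisions

*Initialization.* For every $x$, set $\lambda_x=\lambda_0:=\varepsilon T/|\mathcal X|$ and put all anchors at $(0,1)$. For every $x$ and $1\le k\le L$, draw an independent Bernoulli variable $\xi_{x,k}$ with mean $\pi_k=\min\{1,72L4^{-k}\}$.

*At step $t$:*

1. Find $z_t\in\mathcal K^\circ$ with $\langle\nabla F_t(z_t),z-z_t\rangle\le\varepsilon$ for all $z\in\mathcal K$, by a deterministic rule.
2. For every $x$, let $I_x=\{k:\operatorname{dist}(p_x(z_t),a_{x,k})\ge2^{-k}\}$. Move the anchors with $k\in I_x$ to $p_x(z_t)$.
3. For every $x$, multiply $\lambda_x$ by $1+\beta_x$, where $\beta_x=\frac1{24(L+1)}\sum_{k\in I_x}4^{-k}$.
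4. For every $x$, compute
$$\tilde h_t(x)=w(a_{x,0})+\sum_{k=1}^L\frac{\xi_{x,k}}{\pi_k}\big(w(a_{x,k})-w(a_{x,k-1})\big).$$
Obtain $h_t(x)$ by clipping to $[-1,1]$ and rounding toward zero to a multiple of $2^{-L}$.
5. Observe $(x_t,r_t)$.

---

A maximizer of $F_t$ satisfies line 1. Lines 1–3 do not use the random variables, so the points $z_t$, the anchors and the weights are determined by the data.

**THEOREM 1.** *Under Assumptions 1 and 2, on every fixed sequence of at most $T$ steps, Algorithm 1 has expected regret at most $23\varepsilon T$ and makes $O(|\mathcal X|\log^3(1/\varepsilon))$ revisions in expectation.*

The proof shows that moving an anchor releases enough potential to pay for the increase of the weight. Weights therefore grow exponentially with the amount of movement, while the potential limits their sum. We need two lemmas.

**LEMMA 1.** *Let $\bar B_x$ be the tangent of $B_x$ at $z_t$, and let $B'_x$ be the bonus after lines 2 and 3. Then $B'_x\le\bar B_x$ on $\mathcal K$.*

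PROOF. Drop the index $x$. Denote the old weight and anchors by $\lambda,a_k$, and the new anchors by $a'_k$. Fix $z$ and put

$$\varrho=\operatorname{dist}(p(z),p(z_t)),\qquad \varrho_k=\operatorname{dist}(p(z),a_k).$$

Let $c=\cosh\varrho-1$ and $c_k=\cosh\varrho_k-1$. The tangent $\bar B$ is obtained by replacing $3\sigma(z)$ with $3\sigma(z)\cosh\varrho$. Therefore

$$\frac{\bar B(z)-B'(z)}{\lambda\sigma(z)}=3c+\frac1{L+1}\sum_{k\in I}(c_k-c)-\beta\Big(3+\frac1{L+1}\sum_{k=0}^L\cosh\operatorname{dist}(p(z),a'_k)\Big).$$

For $k\in I$, the triangle inequality gives

$$c_k+c\ge\tfrac12(\varrho_k^2+\varrho^2)\ge\tfrac14(\varrho_k+\varrho)^2\ge\tfrac14\,4^{-k}.$$

So the first two terms sum to at least

$$c+\frac1{L+1}\sum_{k\in I}(c_k+c)\ge c+6\beta .$$

Every new anchor is within distance 1 of $p(z_t)$, and $\cosh(\varrho+1)\le3(1+c)$. The subtracted term is thus at most $\beta(6+3c)$. Since $3\beta\le1$, the lemma follows. □

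Define the nonnegative numbers

$$\hat\ell_t=\ell_t(z_t)-\tfrac12v_{x_t}(z_t)=(w_{x_t}(z_t)-r_t)^2+\tfrac12v_{x_t}(z_t).$$

**LEMMA 2.** *On every sequence of at most $T$ steps,*

$$\sum_t\hat\ell_t\le\inf_{f\in\mathcal F}\sum_t(f(x_t)-r_t)^2+8\varepsilon T ,$$

*and the final weights satisfy $\sum_x\lambda_x\le2T/\sqrt\varepsilon$.*

PROOF. By Lemma 1, then line 1 and (1), every $z\in\mathcal K$ satisfies

$$\begin{aligned}F_{t+1}(z)&\le F_t(z_t)+\langle\nabla F_t(z_t),z-z_t\rangle-D_\Psi(z,z_t)-\ell_t(z)\\&\le\max F_t-\hat\ell_t+2\varepsilon .\end{aligned}$$

We have $\sigma_x\le\sqrt{3/2}$ and $A_{x,(0,1)}\le5/4$. Each initial bonus is therefore at most $5\lambda_0$, and $\max F_1\le5\varepsilon T$. Sum over $t$ and use $\Psi\le\varepsilon T$. For the final bonuses and every $z$, this gives

$$\sum_t\hat\ell_t+\sum_xB_x(z)\le\sum_t\ell_t(z)+8\varepsilon T. \tag{3}$$

The bonuses are positive, so $z=z_f$ gives the first claim. For the second, note that $B_x\ge4\lambda_x\sqrt\varepsilon$ and that the right side of (3) is at most $8T$. □

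PROOF OF THEOREM 1. Suppose $(w,\sigma)$ and $(w',\sigma')$ are at distance $\varrho\le1$. By (2), $\cosh\ln(\sigma'/\sigma)\le\cosh\varrho$, so $\sigma'\le e\sigma$. Using (2) again,

$$(w-w')^2\le2e\sigma^2(\cosh\varrho-1)\le4\sigma^2\varrho^2 .$$

Now let $x=x_t$ and $(w,\sigma)=p_x(z_t)$. After line 2 we have $|w-w(a_{x,k})|\le2\sigma2^{-k}$. The $k$-th difference in line 4 is then at most $6\sigma2^{-k}$ in absolute value. Its term has variance zero if $\pi_k=1$, and at most $\sigma^2/(2L)$ otherwise. Hence $\tilde h_t(x)$ has mean $w(a_{x,L})$ and variance at most $\sigma^2/2$.

The squared loss is 4-Lipschitz on $[-1,1]$. Clipping cannot increase it, and rounding adds at most $4\varepsilon$. Thus

$$\mathbb E(h_t(x_t)-r_t)^2\le(w-r_t)^2+8\sigma\varepsilon+\tfrac12\sigma^2+4\varepsilon\le\hat\ell_t+15\varepsilon. \tag{4}$$

With Lemma 2, this proves the regret bound.

Moving anchor $k\ge1$ can change $h_t(x)$ only if $\xi_{x,k}=1$ or $\xi_{x,k+1}=1$, where $\xi_{x,L+1}=0$. Consequently

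$$\Pr\big(h_t(x)\ne h_{t-1}(x)\big)\le144L\sum_{k\in I_x}4^{-k}=O(L^2)\ln(1+\beta_x). \tag{5}$$

The inequality is trivial when $0\in I_x$. Summing over $t$, entry $x$ has $O(L^2)\ln(\lambda_x/\lambda_0)$ expected revisions, where $\lambda_x$ is its final weight. By Jensen's inequality and Lemma 2,

$$\frac1{|\mathcal X|}\sum_x\ln\frac{\lambda_x}{\lambda_0}\le\ln\big(2\varepsilon^{-3/2}\big)\le2L .$$

The expected total is $O(|\mathcal X|L^3)$. □

The assumptions hold for every finite class.

**COROLLARY 1.** *If $\mathcal F$ is finite and $\varepsilon T\ge32\ln|\mathcal F|$, then the guarantees of Theorem 1 are attainable.*

PROOF. Let $\mathcal K$ be the simplex of distributions on $\mathcal F$ and $\mathcal K^\circ$ its relative interior. Let $w_x$ and $s_x$ be the first two moments of $f(x)$. Take $\Psi(z)=32\,\mathrm{KL}(z\,\|\,\text{uniform})$, which lies in $[0,\varepsilon T]$. The infinite slope of the entropy at the boundary keeps maximizers in $\mathcal K^\circ$.

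Draw $f$ from $z'$ and put $Y=(f(x)-r)^2$. The variational formula for relative entropy gives

$$\max_z\big[\ell_{x,r}(z')-\ell_{x,r}(z)-D_\Psi(z,z')\big]=32\ln\mathbb E\,e^{(\mathbb EY-Y)/32}\le\frac{\operatorname{Var}Y}{32}.$$

Here we used $e^a\le1+a+a^2$ for $|a|\le1$. Since $Y$ is a 4-Lipschitz function of $f(x)$, we have $\operatorname{Var}Y\le16v_x(z')$, and (1) follows. □

## 4. ONLINE MATRIX FACTORIZATION

From now on, $\mathcal X$ is the set of the $NM$ user–item pairs. We consider two classes of matrices $f(u,i)=U_u^{\mathsf T}V_i$ with entries in $[-1,1]$:

- $\mathcal F_d$, for $d\ge1$, contains those with latent dimension at most $d$.
- $\mathcal F^\gamma$, for $\gamma\ge1$, contains those with $|U_u|^2,|V_i|^2\le\gamma$, in any latent dimension.

User and item biases can be represented by two additional coordinates.

**THEOREM 2.** *Let $T\ge2$ and $0<\varepsilon\le1/2$. On every fixed sequence of at most $T$ ratings, Algorithm 1 attains expected regret at most $24\varepsilon T$ with $O(NM\log^3(1/\varepsilon))$ expected revisions:*

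*(a) against $\mathcal F_d$, if $\varepsilon T\ge32d(N+M)\ln T$;*

*(b) against $\mathcal F^\gamma$, if $\varepsilon T\ge4\gamma^2\sqrt{(N+M)T}$.*

*In case (b), it needs a number of arithmetic operations polynomial in $N$, $M$ and $T$.*

PROOF. (a) Among the rows of $f\in\mathcal F_d$, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. So $f$ has a $d$-dimensional factorization with all coordinates in $[-1,1]$.

Round the coordinates toward zero to multiples of $\varepsilon/(8d)$, and clip the product to $[-1,1]$. Each entry changes by at most $\varepsilon/4$, so each loss changes by at most $\varepsilon$. A rounded coordinate takes at most $1+16d/\varepsilon\le T$ values. Corollary 1 applies to the resulting class of at most $T^{d(N+M)}$ matrices.

(b) Consider pairs $(P,Q)$ of positive semidefinite matrices of order $N+M$, indexed by users and items, with diagonal entries at most 1. Put

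$$w_{ui}=\gamma P_{ui},\qquad s_{ui}=\gamma^2Q_{ui}.$$

Let $\mathcal K=\mathcal K^\circ$ consist of the pairs with $w_{ui}^2\le s_{ui}\le1$ for all $u,i$. This set is compact and convex. For $f\in\mathcal F^\gamma$, let $P$ be the Gram matrix of the latent vectors divided by $\gamma$, and let $Q$ be its entrywise square. The Schur product theorem shows that $Q$ is positive semidefinite, so Assumption 1 holds.

With $\eta=\varepsilon/(10\gamma^4)$, define

$$\Psi(P,Q)=\eta^{-1}\big[2(N+M)\ln2-\ln\det(I+P)-\ln\det(I+Q)\big].$$

By Hadamard's inequality, $0\le\Psi\le14\gamma^4(N+M)/\varepsilon\le\varepsilon T$.

Let $W=I+P$. The second derivative of $-\ln\det W$ in a symmetric direction $H$ is $\|W^{-1/2}HW^{-1/2}\|_F^2$. Moreover,

$$|H_{ui}|\le\sqrt{W_{uu}W_{ii}}\,\|W^{-1/2}HW^{-1/2}\|_F\le2\,\|W^{-1/2}HW^{-1/2}\|_F .$$

The same holds for $Q$. If the $(u,i)$ entries of two points of $\mathcal K$ differ by $\delta_P$ and $\delta_Q$, it follows that $D_\Psi\ge(\delta_P^2+\delta_Q^2)/(8\eta)$. Their relaxed losses differ by at most $2\gamma|\delta_P|+\gamma^2|\delta_Q|$. This exceeds $D_\Psi$ by at most $2\eta(4\gamma^2+\gamma^4)\le\varepsilon$, which proves Assumption 2.

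It remains to implement line 1. We have $\sigma_x\ge\sqrt\varepsilon$ and, by Lemma 2, $\lambda_x\le2T/\sqrt\varepsilon$. Also $\gamma$ and $1/\varepsilon$ are at most $T$. So along any chord of $\mathcal K$, parametrized by $[0,1]$, the second derivative of $F_t$ is bounded in absolute value by a polynomial $\Lambda\ge1$.

A point that violates line 1 can be improved by more than $\varepsilon^2/(2\Lambda)$, by moving a fraction $\varepsilon/\Lambda$ along the violating chord. It therefore suffices to maximize the concave function $F_t$ to this accuracy. The set $\mathcal K$ has a polynomial-time separation oracle and polynomial diameter. It also contains a ball of inverse polynomial radius around $\big(I/2,\,(I+\mathbf 1\mathbf 1^{\mathsf T})/(4\gamma^2)\big)$. The ellipsoid method thus finds $z_t$ in polynomially many operations. □

## 5. ONLINE PEER-TO-PEER PREDICTION

All users are present from the start. Each has a local model of any form, which determines her predictions for the $M$ items. We take these predictions to lie in $[-1,1]$, since clipping only reduces the loss. A step of a *push-only protocol* has three parts.

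1. Peers send point-to-point messages, and each recipient may change her predictions.
2. A user $u_t$ selects an item $i_t$, and her current prediction for it is used.
3. She observes the rating $r_t$ and may change her predictions.

Predictions change at no other time. In particular, a user cannot query a peer after selecting the item, and her predictions do not vary with a global clock. Protocols may be randomized and messages may have any length. The rating prediction protocol of [4] with a fixed user population is of this form, whatever its mixing rate and choice of recipients.

Let $C(\mathcal F,\varepsilon)$ be the infimum of the worst-case expected number of messages, over protocols whose expected regret is at most $\varepsilon T$ on every fixed sequence of at most $T$ ratings.

---

**Algorithm 2** Peer-to-peer prediction with single-entry messages

One peer, the *keeper*, runs Algorithm 1. Every user stores her own row of the table, initially zero.

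*At step $t$:*

1. If $t>1$, user $u_{t-1}$ sends $(i_{t-1},r_{t-1})$ to the keeper.
2. The keeper computes $h_t$.
3. For every revised entry $(u,i)$, the keeper sends $(i,h_t(u,i))$ to user $u$.
4. User $u_t$ predicts from her stored row.

---

A message from the keeper has $O(\log(M/\varepsilon))$ bits.

**THEOREM 3.** *Let $2\le T\le NM$ and $\varepsilon\le1/8$. Suppose that either*

*(a) $\mathcal F=\mathcal F_d$ and $\varepsilon T\ge768\,d(N+M)\ln T$, or*

*(b) $\mathcal F=\mathcal F^\gamma$ and $\varepsilon T\ge96\,\gamma^2\sqrt{(N+M)T}$.*

*Then*

$$C(\mathcal F,\varepsilon)=\Theta\big(NM\log^3(1/\varepsilon)\big).$$

*Algorithm 2 attains this order, in polynomial time in case (b).*

PROOF. Run Algorithm 2 with parameter $\varepsilon/24$. It sends at most $T\le NM$ reports and one message per revision, so Theorem 2 gives the upper bound. In both cases $\varepsilon T\ge M$, and the class contains every matrix $f(u,i)=b_i$ with $b\in[-1,1]^M$. The lower bound is then Theorem 4 below. □

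If no user rates an item twice, the upper bound also holds when $(u_t,i_t,r_t)$ depends on the predictions used at earlier steps, though not on the stored rows or the message traffic. To see this, let the keeper stop sending an entry once it has been rated. Given the past ratings and used predictions, the variables $\xi_{x,k}$ of the unrated entries keep their original distribution. So (4) and (5) hold conditionally for these entries, while Lemma 2 holds on every sequence.

## 6. LOWER BOUND

**THEOREM 4.** *Let $T\le NM$ and $M/T\le\varepsilon\le1/8$. Suppose a push-only protocol has expected regret at most $\varepsilon T$ against the matrices $f(u,i)=b_i$, $b\in[-1,1]^M$, on every fixed sequence of at most $T$ ratings in which no user rates an item twice. Then it sends $\Omega(NM\log^3(1/\varepsilon))$ messages in expectation on some such sequence.*

Call $2br-b^2$ the *gain* of the prediction $b$ on the rating $r$. It is the reduction in loss relative to predicting zero. We construct a random sequence of length $2^J$ on which the best constant gains order $J^2$, while a learner gains only a constant per change of prediction. Repeating it on $J$ time scales gives the third factor of $J$.

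Let $\tau=2^J$, and let $e_1,\dots,e_\tau$ be independent uniform signs. For $0\le l<J$, divide $\{1,\dots,\tau\}$ into consecutive pairs of blocks, each block of length $2^l$. On the first block of a pair, set $\mu^l_n=0$. On the second, set $\mu^l_n$ to $2^{-l/2}$ times the sign of the sum of the $e$'s over the first block, with $\operatorname{sign}0=0$. Define

$$y_n=\frac15\Big(e_n+\sum_{l<J}\mu^l_n\Big),\qquad S=\sum_{n=1}^\tau y_n .$$

Since $\sum_{l\ge0}2^{-l/2}<3.5$, we have $|y_n|\le1$. By symmetry, $\mathbb ES=0$.

**LEMMA 3.** *$\mathbb E|S|\ge J\sqrt\tau/600$.*

PROOF. Hölder's inequality gives, for any random variable $X$ with $0<\|X\|_4<\infty$,

$$\mathbb E|X|\ge\|X\|_2^3/\|X\|_4^2 . \tag{6}$$

A sum of $m$ independent symmetric variables bounded by 1 has fourth moment at most $3m^2$. In particular, a sum of $m$ uniform signs has mean absolute value at least $\sqrt{m/3}$.

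Write $5S=Z+\sum_lZ_l$, where $Z=\sum_ne_n$ and $Z_l=\sum_n\mu^l_n$. With $m=2^l$, level $l$ has $\tau/(2m)$ independent pairs, so

$$\mathbb E[Z_lZ]\ge\frac\tau{2m}\sqrt m\,\sqrt{m/3}\ge\frac\tau4 .$$

Since $\mathbb EZ^2=\tau$, the Cauchy–Schwarz inequality gives $\|5S\|_2\ge(J+1)\sqrt\tau/4$. Each of $Z,Z_0,\dots,Z_{J-1}$ has fourth moment at most $3\tau^2$, so $\|5S\|_4\le3^{1/4}(J+1)\sqrt\tau$. Now (6) gives $\mathbb E|S|\ge(J+1)\sqrt\tau/(320\sqrt3)$. □

A *segment with repetition $R$* is the sequence $r_t=y_{\lceil t/R\rceil}$ for $1\le t\le R\tau$. Let $(\mathcal G_t)$ be a filtration such that the signs $e_n$ with $n\le\lceil t/R\rceil$ are $\mathcal G_t$-measurable and the later signs are jointly independent of $\mathcal G_t$.

**LEMMA 4.** *Let $b_t\in[-1,1]$ be $\mathcal G_{t-1}$-measurable. Let $\nu$ be the number of runs, that is, maximal intervals on which $b_t$ is constant. Then*

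$$\mathbb E\sum_t(2b_tr_t-b_t^2)\le7R\,\mathbb E\nu .$$

PROOF. Index the repeated sequences $e$ and $\mu^l$ by $t$ as well. Let

$$\rho^l_t=\mathbb E\Big[\sum_{t'>t}\mu^l_{t'}\;\Big|\;\mathcal G_t\Big].$$

Pairs of blocks that have not started contribute zero, so $|\rho^l_t|\le R2^{l/2}$. Also, $\mu^l_t+\rho^l_t-\rho^l_{t-1}$ is a martingale difference.

Put $b^l_t=b_t$ if $|b_t|2^{l/2}\le2$, and $b^l_t=0$ otherwise. Then

$$\mathbb E\sum_tb^l_t\mu^l_t=\mathbb E\sum_tb^l_t(\rho^l_{t-1}-\rho^l_t).$$

The sum on the right telescopes on every run. A run with value $b$ contributes, over all levels, at most

$$2R\sum_{l\ge0:\ |b|2^{l/2}\le2}|b|2^{l/2}\le14R .$$

The same argument applies to $e$, whose conditional future sum is at most $R$ in absolute value. It gives $\mathbb E\sum_tb_te_t\le2R\,\mathbb E\nu$.

The remaining levels have $2^{-l/2}<|b_t|/2$. At each step they satisfy $\sum_l(b_t-b^l_t)\mu^l_t\le2b_t^2$. Altogether,

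$$\mathbb E\sum_t2b_tr_t\le\frac25\Big(16R\,\mathbb E\nu+2\,\mathbb E\sum_tb_t^2\Big),$$

which proves the lemma. □

PROOF OF THEOREM 4. In both constructions below, the order of the items is deterministic. The active user is drawn uniformly from those who have not yet rated the current item, independently of the ratings. Each item is rated at most $T/(2M)\le N/2$ times. It suffices to bound the expected number of messages on these random sequences from below.

*A bound of order $NM$.* Present the items one after another. Give each item $R=\lfloor T/(2M)\rfloor$ ratings, all equal to one independent uniform sign. The best item biases gain $RM\ge T/2-M\ge3\varepsilon T$.

Predictions frozen at the start of an item's turn have expected gain at most zero. A message during that turn affects the gain on the item only if its recipient then rates it. This has conditional probability at most $2R/N$ and changes the gain by at most 4. If $C$ is the expected number of messages, then $8RC/N\ge RM-\varepsilon T$, and so $C\ge NM/12$. This proves the theorem for $\varepsilon$ above any fixed constant, so we may assume that $\varepsilon$ is small.

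*The sequence.* Put

$$J=\Big\lfloor\log_4\frac1{4\varepsilon}\Big\rfloor,\qquad R_j=2^j\lceil\varepsilon T/M\rceil\quad(0\le j<J).$$

There are $J$ phases. In phase $j$, each item in turn receives an independent segment with repetition $R_j$. An item is rated at most $4^JR_0\le T/(2M)$ times, as required. Let $C_j$ be the expected number of messages in phase $j$.

*The gain of the comparator.* Consider the prefix ending with phase $j$, and let $\alpha=\mathbb E|S|/(2\tau)\le1/2$. Give each item the bias $\pm\alpha$, according to the sign of its sum in phase $j$.

In that phase, the expected gain per item is $R_j(2\alpha\mathbb E|S|-\alpha^2\tau)=3\alpha^2\tau R_j$. In an earlier phase $l$ it is $-\alpha^2\tau R_l$, by independence. Since $\sum_{l<j}R_l\le R_j$, Lemma 3 shows that the expected gain on the prefix is at least

$$2\alpha^2\tau R_jM\ge10^{-6}J^2R_jM. \tag{7}$$

*The gain of the protocol.* Fix the segment of item $i$ in phase $l$. Let $\mathcal G_t$ be generated by the randomness of the protocol and by all signs and users drawn up to step $t$ of the segment. Let $b^u_t$ be the prediction of user $u$ for $i$ at step $t$ if she has not rated $i$ earlier, and zero otherwise. The expected gain on the segment is

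$$\sum_u\mathbb E\sum_t\omega_t\big(2b^u_tr_t-(b^u_t)^2\big),$$

where $1/\omega_t$ is the number of users who have not yet rated $i$.

The sequence $\omega_t$ is deterministic, increasing and at most $2/N$. It is therefore a nonnegative combination of indicators $\mathbf 1\{t\ge t_0\}$, with total weight at most $2/N$. If $u$ receives $m_u$ messages during the segment, then $b^u_t\mathbf 1\{t\ge t_0\}$ has at most $m_u+3$ runs. Apply Lemma 4 and sum over users and items. The expected gain in phase $l$ is at most

$$14R_l\,(3M+C_l/N). \tag{8}$$

*Comparison.* On the prefix ending with phase $j$, the expected regret is at most $\varepsilon T\le R_jM$. Combine (7) and (8), and divide by $R_j$:

$$(10^{-6}J^2-85)M\le\frac{14}N\sum_{l\le j}2^{l-j}C_l .$$

Summing over $j<J$ gives

$$\sum_{l<J}C_l\ge\frac{NM}{28}\,J\,(10^{-6}J^2-85).$$

For $\varepsilon$ below an absolute constant, the right side is $\Omega(NM\log^3(1/\varepsilon))$. □

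## 7. CONCLUSIONS

We determined, up to absolute constants, the number of messages that push-only rating prediction needs under squared loss, for $T\le NM$ and the accuracies in Theorem 3. Each user must receive on average order $\log^3(1/\varepsilon)$ messages per item, and that many single-number messages suffice. Within these ranges, the rank has no effect on the order of the communication. The constants are large and the bounds are worst-case, so they do not predict the curves measured in [4].

The upper bound rests on a stability theorem that holds for every finite class of bounded predictors on a finite domain. It may be useful in other settings where changing a published prediction has a cost.

Three questions remain open. The first is whether the same message count can be reached while the ratings stay on the devices, as they do in [4]. The second is how much a shared clock helps, since it lets one message describe a schedule of future predictions. The third is the corresponding trade-off for top-$K$ recommendation with factor models, where the loss lacks the curvature that we use.
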